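# Linear Trends and the Value of Target Labels in Noise-Stable Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, the loss on the target distribution is often a linear function of the loss on the source distribution. We ask what the slope of this line says about target labels that have not yet been collected. We study Bayes-optimal prediction under log loss, for noise-stable classification and Gaussian-noise regression tasks. If adding source examples moves the two losses along a line of slope $s$, we prove that each target label is worth at least $s$ source labels, in cumulative target loss and to leading order in the sample size. The rate $s$ is sharp. The prior and the dimension are otherwise arbitrary, and the learning curves may have phase transitions. The result follows from a structural theorem: on such tasks, mutual information is asymptotically *jointly* concave in the numbers of examples drawn from finitely many distributions. Both statements fail without stability. For two distributions we also prove a converse, which identifies every limit of the mutual information that stable tasks can produce.

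## 1 Introduction

When models trained on one distribution are evaluated on a second, their two scores often fall on a line [2, 3]. Tripuraneni, Adlam and Pennington [1] derived such a line for overparameterized random feature regression. They showed that its slope is at least one for hard shifts and at most one for easy shifts.

That slope compares two *test* distributions for models that have only seen source data. A practitioner who observes it faces a decision about *training*: collect more source labels, or pay for target labels? Does the slope say anything about this choice? There is no obvious reason why it should, since none of the models on the line was trained on a target example.

We show that it does for Bayesian learners whose labels are stable under small perturbations of the input. Our line is traced by the sample size and measured in log loss, whereas the line in [1] is traced by the width and measured in squared error. Our results therefore concern the Bayes predictor, not finite-width random feature predictors. They cover the data model of [1], and also classification and deep teacher networks, without needing a formula for the learning curve.

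### 1.1 Contributions

For noise-stable tasks (Assumption 1), we:

1. Prove that the information in up to $M$ examples from each of $k$ distributions is jointly concave in the $k$ sample sizes, up to an error $o(M)$ that is uniform in the prior and the dimension (Section 2.2);
2. Deduce that the slope of a linear trend is a sharp lower bound on the exchange rate between target and source labels (Section 2.3);
3. Characterize all limits of the information for two distributions, and realize each by linear regression with Gaussian covariates (Section 2.4).

Section 3 shows that stability cannot be dropped.

### 1.2 Related Work

Linear trends persist empirically when the training set size is varied [3]. After [1], they were studied for disagreement between random feature models [4] and for regularized linear models [5]. These analyses train on the source alone. The value of target data has been measured through scaling laws [6] and bounded in the minimax sense through transfer exponents [7].

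Information has diminishing returns: the gain from an example decreases as other examples are added [8]. Gorle and Weissman [9] give curvature identities for repeated uses of one channel. These facts make every entry of the Hessian nonpositive. They do not make it negative semidefinite, which is what we need.

Joint concavity is known for the signal-to-noise ratios of Gaussian channels [10, 11]. This does not cover regression at random inputs, where each example opens a new channel. For general channels it is false. Jakobsen [12] found indefinite mutual information matrices, and Kireeva and Mourrat [11] showed that concavity fails for sparse block models even in the large-system limit. Exact limiting formulas exist for particular priors, such as product priors in generalized linear models [13]. To our knowledge, Theorem 1 is the first joint concavity theorem for general priors and nonlinear label channels.

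Our proof borrows two ideas. Squared posterior covariances form a positive semidefinite matrix, as in [10]. Second differences of entropy measure posterior correlations, as in the pinning lemma [14] and in [9]. The work lies in controlling the discrepancy between these two quantities, including at phase transitions.

## 2 Covariate Shift in Bayesian Learning

**Problem setup and notation.** A *task* consists of a prior on a parameter $\theta$ in a standard Borel space, a label distribution $p_\theta(\cdot\mid x)$, and covariate distributions $P_1,\dots,P_k$. When $k=2$, we call $P_1$ the source and $P_2$ the target. Inputs are independent of $\theta$, and examples are independent given $\theta$.

For $n\in\mathbb N^k$, the dataset $D_n$ contains the first $n_i$ examples from each $P_i$. Let $L_i(n)$ be the expected log loss of the posterior predictive distribution given $D_n$ on a fresh example from $P_i$. Let $h_i$ be the corresponding loss when $\theta$ is known. Write $I(n)=I(\theta;D_n)$ and $|n|=\sum_i n_i$, and let $\Delta_i$ be the forward difference in $n_i$. The chain rule gives

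$$\Delta_iI(n)=L_i(n)-h_i. \tag{1}$$

**Stability assumption.** We present $P_i$ as the law of $T_i(z)$, where $z$ is a standard Gaussian vector of any dimension and $T_i$ is measurable. For Gaussian covariates, $T_i(z)=\Sigma_i^{1/2}z$. Put $z^\tau=\sqrt{1-\tau^2}\,z+\tau z'$, with $z'$ an independent copy of $z$.

**Assumption 1.** Fix $K\ge2$ and a function $w$ with $w(\tau)\to0$ as $\tau\to0$. A task is *$(K,w)$-stable* if

$$\mathbb E_{\theta,z,z'}\big\|p_\theta(\cdot\mid T_i(z))-p_\theta(\cdot\mid T_i(z^\tau))\big\|_{\rm TV}\le w(\tau)$$

for all $i$ and $\tau\in(0,1]$, and one of the following holds.

- The label takes at most $K$ values.
- The label is $g_\theta(x)+\epsilon$, with $\epsilon\sim\mathcal N(0,1)$ and $\mathbb E\,g_\theta(T_i(z))^4\le K$ for all $i$.

With covariates $\mathcal N(0,\Sigma_i)$ in $\mathbb R^{n_0}$, the following tasks are stable with $w(\tau)=O(\tau)$, uniformly in $n_0$.

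- The model $y=\beta^\top x/\sqrt{n_0}+\epsilon$ of [1], under any prior with $\mathbb E(\beta^\top\Sigma_i\beta/n_0)^2$ bounded.
- The noiseless classifier $\operatorname{sign}(\beta^\top x)$, under any prior and any covariances.
- ReLU regression networks of fixed depth and arbitrary widths, with independent centered Gaussian weights of variance $O(1/\text{fan-in})$, when $\operatorname{tr}\Sigma_i/n_0$ is bounded.

For a stable task, the increments (1) are nonnegative, bounded in terms of $K$, and nonincreasing in every coordinate of $n$. Take any sequence of $(K,w)$-stable tasks, paired with scales $M\to\infty$. By Arzelà–Ascoli, along a subsequence,

$$I(\lfloor M\xi\rfloor)/M\longrightarrow f(\xi)\quad\text{locally uniformly on }\mathbb R_+^k.$$

We call $f$ a *limit surface*. Its partial derivatives are the limiting excess losses.

### 2.1 When is a target label worth $s$ source labels?

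The simplest linear trend comes from dilution.

**Example 1.** Take a stable linear regression task with covariate law $P_0$ and information curve $I_0$. The input $x=0$ carries no information. For $s>0$ and $a=\min(1,1/s)$, let

$$P_1=aP_0+(1-a)\delta_0,\qquad P_2=asP_0+(1-as)\delta_0.$$

Selecting the mixture component by thresholding one extra Gaussian coordinate adds $O(\tau)$ to $w$, so this task is stable. We have $\Delta_2I=s\,\Delta_1I$, so the losses lie exactly on a line of slope $s$. Counting informative examples gives

$$I(n_1,n_2)=I_0(\lfloor a(n_1+sn_2)\rfloor)+O(\sqrt{|n|}).$$

Here a target label does the work of $s$ source labels. In general, the two distributions may probe different parts of $\theta$. We will show that dilution is nevertheless the case in which target labels are worth least.

### 2.2 Main Result: Joint Concavity of Information

**Theorem 1.** *Fix $k$, $K$ and $w$. Every limit surface of $(K,w)$-stable tasks is concave. Consequently there is a sequence $\delta_M\to0$, depending only on $(k,K,w)$, such that the function $I$ of any such task is within $\delta_MM$ of a concave function on $\{0,\dots,M\}^k$.*

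The proof is in Appendix A. The negative Hessian of $I$ is a matrix of conditional mutual informations between fresh labels. When these are small, Gaussian isoperimetry shows that they are close in *relative* error to the entries of a Gram matrix. They cannot be assumed small, because rare large correlations can contribute at leading order. A martingale argument confines that contribution to points where the limiting loss jumps. At those points the Hessian has rank one, which forces the correct sign.

### 2.3 The Slope as an Exchange Rate

Suppose the learner holds $m$ source examples and then acquires $b$ target examples, one at a time.

**Theorem 2.** *Fix $K$, $w$ and $s>0$. There is a sequence $\delta_M\to0$ with the following property. Take any $(K,w)$-stable task with $k=2$, any $E_0\in\mathbb R$, and any $m,b\in\mathbb N$ with $m+b\le M$. If*

$$L_2(j,0)\le E_0+s\,L_1(j,0)\qquad\text{for all integers } m\le j\le m+sb, \tag{2}$$

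*then*

$$\sum_{t=0}^{b-1}L_2(m,t)\le\sum_{t=0}^{b-1}\big[E_0+s\,L_1(m+\lfloor st\rfloor,0)\big]+\delta_MM. \tag{3}$$

*In particular, if the trend (2) holds with equality, then*

$$\sum_{t=0}^{b-1}L_2(m,t)\le\sum_{t=0}^{b-1}L_2(m+\lfloor st\rfloor,0)+\delta_MM. \tag{4}$$

The proof is in Appendix B. Both sides of (4) are cumulative target losses. The learner on the left receives one target label per round, and the learner on the right receives $s$ source labels per round. The hypothesis involves only models trained on the source. The bound is informative when $b$ is of order $M$.

Example 1 attains (4) up to $o(M)$. If the limit of $I_0$ is strictly concave, as Theorem 3 below allows, then (4) fails there with any larger rate in place of $s$.

Curved trends obey a local version of the same rule. Suppose a limit surface is twice differentiable at an interior point, with $f_{11},f_{12}\ne0$. Concavity gives $f_{11}f_{22}\ge f_{12}^2$, that is,

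$$\underbrace{f_{22}/f_{12}}_{\text{source labels per target label}}\ \ge\ \underbrace{f_{12}/f_{11}}_{\text{slope of the trend}}.$$

### 2.4 Which Surfaces Occur?

For two distributions, concavity is the only constraint beyond the elementary ones. Recall that $f$ is *submodular* if $f(\xi\vee\xi')+f(\xi\wedge\xi')\le f(\xi)+f(\xi')$.

**Theorem 3.** *A function $f:\mathbb R_+^2\to\mathbb R$ is a limit surface for some $(K,w)$ if and only if $f(0)=0$ and $f$ is Lipschitz, nondecreasing, submodular and concave. Every such $f$ is attained by linear regression tasks with centered Gaussian covariates and finitely supported priors.*

The construction, given in Appendix C, uses singular covariances and a dimension much larger than $M$.

## 3 A Task Without Stability

**Proposition 4.** *There are classification tasks with four labels for which (2) holds, with $s$ fixed, while (3) fails by an amount proportional to $M$. Their rescaled information has no concave limit.*

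*Proof.* We use independent copies of Jakobsen's example [12]. Let $\theta_1,\dots,\theta_M$ be independent and uniform on $\mathbb F_2^2$. Each example picks a uniform index $c$. A source example reveals a uniformly chosen nonzero linear functional of $\theta_c$, and a target example reveals $\theta_c$ itself.

Measure losses in bits and put $u=e^{-\alpha/3}$. Poisson approximation gives, locally uniformly in $\alpha$,

$$L_1(\lfloor\alpha M\rfloor,0)\to2u^2-u^3,\quad L_2(\lfloor\alpha M\rfloor,0)\to3u^2-u^3,\quad L_2(0,\lfloor\alpha M\rfloor)\to2e^{-\alpha}.$$

The limiting trend has slope $(6-3u)/(4-3u)$, which increases with $u$ and equals $3$ at $u=1$. The trend is therefore convex and lies below its chord over $\alpha\in[0,\alpha_0]$. The chord's slope $s$ tends to $3$ as $\alpha_0\to0$.

Put $\kappa=\alpha_0/s$. Then (2) holds with $m=0$, $b=\lfloor\kappa M\rfloor$ and $E_0=2-s+o(1)$. After division by $M$, the two sums in (3) converge to

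$$2\kappa-\kappa^2+O(\kappa^3)\qquad\text{and}\qquad2\kappa-\tfrac{s^2}{6}\kappa^2+O(\kappa^3).$$

The first is larger for small $\alpha_0$. Appendix B derives (3) from concavity of a limit and bounded nonincreasing increments alone, so no limit is concave. ∎

## 4 Conclusion

For Bayes-optimal prediction on noise-stable tasks, the slope of a linear trend in log loss guarantees a minimum value for target labels. The underlying fact is that information is asymptotically concave in the composition of the training set. Our argument uses compactness and gives no rate for $\delta_M$. It also relies on the chain rule (1), so other losses and misspecified learners remain open.

## A Proof of Theorem 1

The second assertion follows from the first. Otherwise, some sequence of tasks would stay at distance $\delta M$ from every concave function, for a fixed $\delta>0$. This contradicts the concavity of a subsequential limit. We now prove the first assertion.

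### A.1 Reduction to smooth labels

Recording $z$ in place of $T_i(z)$ does not change the posterior. We therefore treat $z$ as the input and write $p^i_\theta(\cdot\mid z)$ for the label distribution of the $i$th source. From now on these $k$ kernels need not be related to each other.

Call a task *$\lambda$-smooth* if it has finitely many labels and every function $p^i_\theta(y\mid\cdot)$ is $\lambda$-Lipschitz with values in $[1/\lambda,1]$. Such a task has at most $\lambda$ labels. Let $F(n)$ be the entropy of the labels in $D_n$ given the inputs.

**Lemma 5.** *For every $\eta>0$ there is $\lambda=\lambda(\eta,K,w)$ with the following property. For each $(K,w)$-stable task, some $\lambda$-smooth task and some $c\in[0,\log\lambda]^k$ satisfy $|I(n)+c\cdot n-F(n)|\le\eta|n|$ for all $n$.*

*Proof.* We first quantize regression labels. Partition $[-r,r)$ into intervals of length $2^{-r}$ and add one outer cell. Write $[y]$ for the cell containing $y$, and put $d_r(u)=\mathrm{KL}([u+\epsilon]\,\|\,[\epsilon])$.

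The information lost by quantizing the label vector $Y$ is $I(\theta;Y\mid[Y],Z)$, where $Z$ collects the inputs. This is at most the expected divergence from any reference law that does not depend on $\theta$. Choose independent standard Gaussians conditioned on the observed cells. By the chain rule for divergence, each example then contributes

$$\mathbb E\big[g_\theta^2/2-d_r(g_\theta)\big].$$

The continuous functions $d_r\ge0$ increase to $u^2/2$, uniformly on compact sets by Dini's theorem. Also $\mathbb E[g_\theta^2\mathbf 1_{|g_\theta|>R}]\le K/R^2$. So the loss per example tends to zero as $r\to\infty$, uniformly over tasks. Quantization does not increase total variation distances.

We may thus assume that there are $K'=K'(\eta,K)$ labels. Then $H(Y\mid Z)=I(n)+c\cdot n$, where $c_i$ is the label entropy given $\theta$ and the input. Define

$$\tilde p^i_\theta(y\mid z)=(1-\tau)\,\mathbb E_{z'}\,p^i_\theta(y\mid z^\tau)+\tau/K'.$$

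Gaussian integration by parts shows that this function is $(1/\tau)$-Lipschitz. Each old label can be coupled to a new one so that they differ with probability at most $q=w(\tau)+\tau$. For $q\le1/2$, Fano's inequality bounds the change in $H(Y\mid Z)$ by $|n|(H_2(q)+q\log K')$, where $H_2$ is binary entropy. Take $\tau$ small and $\lambda=K'/\tau$. ∎

It now suffices to prove, for fixed $\lambda$, that every limit of $F(\lfloor M\xi\rfloor)/M$ is concave. Indeed, each limit surface is then within $\eta|\xi|$ of a concave function for every $\eta>0$. Below, $f$ denotes such a limit of $F$, and $C$ denotes constants independent of the task and of $M$.

### A.2 Reduction to a concentrated likelihood

Let $G(n)$ be the negative log marginal likelihood of the labels in $D_n$ given the inputs, so that $\mathbb EG=F$. Adding or replacing one example changes $G$ by at most $\log\lambda$. The Efron–Stein inequality gives

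$$\operatorname{Var}(G(n)\mid\theta)\le|n|\log^2\lambda. \tag{5}$$

**Lemma 6.** *If some sequence of $\lambda$-smooth tasks has a nonconcave limit, then another has a nonconcave limit $f$ and satisfies*

$$G(\lfloor M\xi\rfloor)/M\to f(\xi)\quad\text{in }L^1,\text{ for every }\xi. \tag{6}$$

*Proof.* Choose two points at which the midpoint defect $f(\xi)+f(\xi')-2f((\xi+\xi')/2)$ equals $4\delta>0$. Enumerate a dense set $\xi^1,\xi^2,\dots$ in $\mathbb R_+^k$, and write $G_a=G(\lfloor M\xi^a\rfloor)/M$. For fixed $N$, define a function of $\theta$ by

$$U=\big(\lfloor N\,\mathbb E[G_a\mid\theta]\rfloor\big)_{a\le N}.$$

It takes at most $C_N$ values, with $C_N$ independent of $M$.

Let $G^U$ be computed from the prior conditioned on the true value of $U$. Bayes' rule gives $G(n)-G^U(n)=\log\mathbb P(U\mid D_n)-\log\mathbb P(U)$. Hence, for all $n$,

$$\mathbb E|G(n)-G^U(n)|\le2\log C_N. \tag{7}$$

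By (5) and (7), $\mathbb E|G^U_a-U_a/N|\le1/N+o(1)$ for $a\le N$. Therefore

$$X(U)=\sum_{a\le N}2^{-a}\,\mathbb E\Big[\big|G_a^U-\mathbb E[G_a^U\mid U]\big|\;\Big|\;U\Big]$$

has mean at most $3/N$ for large $M$.

Let $d(U)$ be the midpoint defect of $\mathbb E[G^U(\lfloor M\,\cdot\,\rfloor)\mid U]/M$ at the chosen points. It is bounded by $C$, and by (7) its mean is eventually at least $3\delta$. Thus $\mathbb P(d(U)\ge2\delta)\ge\delta/C$. By Markov's inequality, some value $u$ of positive probability satisfies both $d(u)\ge2\delta$ and $X(u)\le4C/(\delta N)$.

Condition the prior on $U=u$. This preserves $\lambda$-smoothness. Let $N\to\infty$ sufficiently slowly and pass to a convergent subsequence. The new limit has defect at least $2\delta$, and (6) holds at every $\xi^a$. The Lipschitz bound on $G$ extends (6) to all $\xi$. ∎

We assume (6) from now on.

### A.3 Weak correlations have the right sign

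Let $\bar p^i_n=\mathbb E[p^i_\theta\mid D_n]$ be the predictive distribution. Define its entropy and its true test loss by

$$\ell_i(n)=-\mathbb E_z\sum_y\bar p^i_n\log\bar p^i_n,\qquad R_i(n)=-\mathbb E_z\sum_yp^i_\theta\log\bar p^i_n.$$

Both random variables lie in $[0,\log\lambda]$. They satisfy $\ell_i(n)=\mathbb E[R_i(n)\mid D_n]$ and $\mathbb E\ell_i(n)=\Delta_iF(n)$. Put

$$J_{ij}(n)=\ell_i(n)-\mathbb E[\ell_i(n+e_j)\mid D_n].$$

This is the mutual information between fresh labels from sources $i$ and $j$, given their inputs and the realized $D_n$. In particular $J_{ij}\ge0$, so $\ell_i$ is a supermartingale along increasing paths. Also $\mathbb EJ_{ij}=-\Delta_i\Delta_jF$.

**Lemma 7.** *For every $\delta>0$ there is $\varepsilon=\varepsilon(\delta,\lambda)>0$ such that, for every dataset and every unit vector $v\in\mathbb R^k$,*

$$\sum_{i,j}v_iv_jJ_{ij}\ge-\sum_{i,j}\big(\delta+C\,\mathbf 1_{J_{ij}>\varepsilon}\big)J_{ij}. \tag{8}$$

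*Moreover, $\operatorname{Var}(R_i(n)\mid D_n)\le C\sqrt{J_{ii}(n)}$.*

*Proof.* Suppress $n$ and define

$$u_{ij}=\frac{\operatorname{Cov}\big(p^i_\theta(y\mid z),\,p^j_\theta(y'\mid z')\mid D\big)}{\bar p^i(y\mid z)\,\bar p^j(y'\mid z')}\in[-1,\lambda].$$

Write $\langle\cdot\rangle=\mathbb E_{z,z'}\sum_{y,y'}\bar p^i\bar p^j(\cdot)$. The two labels have joint law $\bar p^i\bar p^j(1+u_{ij})$. Hence $J_{ij}=\langle\varphi(u_{ij})\rangle$, where $\varphi(u)=(1+u)\log(1+u)-u$. On $[-1,\lambda]$,

$$u^2/C\le\varphi(u)\le u^2,\qquad|\varphi(u)-u^2/2|\le|u|^3. \tag{9}$$

The matrix $\chi_{ij}=\frac12\langle u_{ij}^2\rangle$ is positive semidefinite. Indeed, for independent posterior draws $\theta,\theta'$,

$$\chi_{ij}=\tfrac12\mathbb E[\Gamma_i\Gamma_j\mid D],\qquad\Gamma_i=\mathbb E_z\sum_y\frac{(p^i_\theta-\bar p^i)(p^i_{\theta'}-\bar p^i)}{\bar p^i}.$$

By (9), $|J_{ij}-\chi_{ij}|\le CJ_{ij}$ always. For (8), it remains to improve $C$ to $\delta$ when $J_{ij}$ is small.

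Fix $y,y'$. As a function of $(z,z')$, $u=u_{ij}$ is $C$-Lipschitz. Its Gaussian second moment $V$ is at most $CJ_{ij}$, since $\bar p^i\bar p^j\ge\lambda^{-2}$. The Gaussian isoperimetric inequality [15] says that, in any dimension, the $r$-neighborhood of a set of measure $\Phi(t)$ has measure at least $\Phi(t+r)$. Here $\Phi$ is the normal distribution function.

The $(\tau/C)$-neighborhood of $\{|u|>2\tau\}$ lies in $\{|u|>\tau\}$, which has measure at most $V/\tau^2$. For $0<V<\tau^2$, it follows that

$$\mathbb E_{z,z'}|u|^3\le2\tau V+\lambda^3\,\Phi\big(\Phi^{-1}(V/\tau^2)-\tau/C\big).$$

For fixed $\tau$, the last term is $o(V)$ as $V\to0$, because $\Phi(t-r)/\Phi(t)\to0$ as $t\to-\infty$. Sum over the at most $\lambda^2$ label pairs, and choose first $\tau$ and then $\varepsilon$ small. This gives $\langle|u_{ij}|^3\rangle\le\delta J_{ij}$ whenever $J_{ij}\le\varepsilon$, and (8) follows from (9).

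Finally, $\operatorname{Var}(R_i\mid D)=\langle u_{ii}\log\bar p^i(y\mid z)\log\bar p^i(y'\mid z')\rangle$. Cauchy–Schwarz and (9) bound this by $C\sqrt{J_{ii}}$. ∎

### A.4 Strong correlations require a jump

Let $O=(0,\infty)^k$. The Lipschitz function $f$ is differentiable almost everywhere in $O$. On its points of differentiability, each $\partial_if$ is nonincreasing in every coordinate, because $\Delta_iF$ is.

**Lemma 8.** *If $f$ is differentiable at $\xi\in O$, then $R_i(\lfloor M\xi\rfloor)\to\partial_if(\xi)$ in $L^1$.*

*Proof.* Put $n=\lfloor M\xi\rfloor$. Both $\Delta_iF(n)$ and $\Delta_iF(n+e_i)$ are squeezed between backward and forward difference quotients over intervals of length about $tM$. Letting $M\to\infty$ and then $t\to0$ shows that both tend to $\partial_if(\xi)$. Thus $\mathbb E\ell_i(n)\to\partial_if(\xi)$ and $\mathbb EJ_{ii}(n)\to0$.

Let $n'=\lfloor M(\xi+te_i)\rfloor$. The conditional mean of an increment of $G$ in direction $i$ is $\ell_i$. Since $\ell_i$ is a supermartingale,

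$$\ell_i(n)\ge\frac{\mathbb E[G(n')-G(n)\mid D_n]}{n'_i-n_i}.$$

By (6), the right side converges in $L^1$ to $(f(\xi+te_i)-f(\xi))/t$. Letting $t\to0$ gives $\mathbb E(\partial_if(\xi)-\ell_i(n))_+\to0$. Together with convergence of the mean, this proves $\ell_i(n)\to\partial_if(\xi)$ in $L^1$. The variance bound of Lemma 7 transfers the convergence to $R_i(n)$. ∎

Consider an open box with corners $\xi^-<\xi^+$ in $O$. Call it *$\varepsilon$-quiet* if $f$ is differentiable at both corners and $\partial_if(\xi^-)-\partial_if(\xi^+)\le\varepsilon/2$ for all $i$.

**Lemma 9.** *For an $\varepsilon$-quiet box, put $n^\pm=\lfloor M\xi^\pm\rfloor$. Then, for all $i,j$,*

$$\sum_{n^-\le n\le n^+-e_j}\mathbb E\big[J_{ij}(n)\,\mathbf 1_{J_{ij}(n)>\varepsilon}\big]=o(M^{k-1}).$$

*Proof.* Take $n$ in the range of summation. Cross-entropy dominates entropy, so $\ell_i(n)\le\mathbb E[R_i(n^-)\mid D_n]$. The supermartingale property gives $\mathbb E[\ell_i(n+e_j)\mid D_n]\ge\mathbb E[R_i(n^+)\mid D_n]$. Subtracting,

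$$J_{ij}(n)\le\varepsilon/2+\mathbb E[X\mid D_n],\qquad X=\big(R_i(n^-)-R_i(n^+)-\varepsilon/2\big)_+.$$

By Lemma 8, $\mathbb EX\to0$.

Fix a lattice line in direction $j$. Along it, $\mathbb E[X\mid D_n]$ is a nonnegative martingale. By Doob's inequality, $J_{ij}$ exceeds $\varepsilon$ somewhere on the line with probability at most $2\,\mathbb EX/\varepsilon$.

The first such point is a stopping time. From that point on, the conditional expectation of the sum of $J_{ij}$ along the line is the expected decrease of $\ell_i$, which is at most $\log\lambda$. Each line therefore contributes at most $2(\log\lambda)\,\mathbb EX/\varepsilon$. There are $O(M^{k-1})$ lines. ∎

### A.5 The Hessian

Summation by parts shows that, as distributions on $O$,

$$M^{1-k}\sum_n\mathbb EJ_{ij}(n)\,\delta_{n/M}\longrightarrow\mu_{ij}:=-\partial_i\partial_jf.$$

Each $\mu_{ij}$ is nonnegative and hence a Radon measure. Thus $\nabla f$ has locally bounded variation. For a unit vector $v$, write $\mu_v=\sum v_iv_j\mu_{ij}$ and $\mu=\sum\mu_{ij}$. We must show that $\mu_v\ge0$.

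Let $O_\varepsilon$ be the union of all $\varepsilon$-quiet boxes, and let $O_0=\bigcap_{\varepsilon>0}O_\varepsilon$. The sets $O_\varepsilon$ are open and nested, so $O_0$ is Borel. Given $\delta$, take $\varepsilon$ from Lemma 7. Sum the expectation of (8) against a nonnegative test function supported in an $\varepsilon$-quiet box. Lemma 9 removes the indicator terms in the limit, so $\mu_v+\delta\mu\ge0$ on that box, and hence on $O_\varepsilon$. Letting $\delta\to0$ proves $\mu_v\ge0$ on $O_0$.

Now let $\xi\in O\setminus O_0$. By monotonicity, $\nabla f$ has a limit at $\xi$ from within the open orthant below $\xi$, and another from within the open orthant above. These limits differ, since otherwise $\xi$ would lie in an $\varepsilon$-quiet box for every $\varepsilon$. Both orthants have positive density at $\xi$. So $\xi$ belongs to the set $S$ of points where $\nabla f$ has no approximate limit.

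We use the Federer–Vol'pert theorem [16, Theorem 3.78 and Lemma 3.76]. For a vector field $a$ of locally bounded variation, the restriction of its derivative to the approximate discontinuity set is

$$(a^+-a^-)\otimes\nu\;d\mathcal H^{k-1},$$

where $a^\pm$ are the one-sided traces and $\nu$ is the normal to the jump set. Applied to $\nabla f$, this shows that the matrix $(d\mu_{ij}/d\mu)$ has rank at most one $\mu$-almost everywhere on $S$. The matrix is also symmetric with nonnegative diagonal, so it is positive semidefinite there.

Thus $\mu_v\ge0$ on all of $O$, for every $v$. By mollification, $f$ is concave on $O$, and by continuity it is concave on $\mathbb R_+^k$. ∎

## B Proof of Theorem 2

By (1), hypothesis (2) reads $\Delta_2I(j,0)\le c+s\Delta_1I(j,0)$, where $c=E_0+sh_1-h_2$. The conclusion reads

$$I(m,b)-I(m,0)\le cb+s\sum_{t<b}\Delta_1I(m+\lfloor st\rfloor,0)+\delta_MM. \tag{10}$$

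We may take the smallest admissible $c$, which is bounded in terms of $K$ and $s$.

Suppose the theorem fails. Then along some sequence of tasks, (10) requires an error term of at least $\delta M$ for a fixed $\delta>0$. Pass to a subsequence with limit surface $f$, along which $m/M\to\alpha$, $b/M\to\kappa$, and $c$ converges. We denote its limit by $c$ as well. The other terms in (10) are $O(b)$, so $\kappa>0$.

Put $f_0=f(\cdot,0)$. At each point $\alpha'>0$ where $f_0$ is differentiable, monotonicity of the increments gives $\Delta_1I(j,0)\to f_0'(\alpha')$ whenever $j/M\to\alpha'$. By bounded convergence, we reach a contradiction once we prove

$$f(\alpha,\kappa)\le f_0(\alpha+s\kappa)+c\kappa. \tag{11}$$

Take a differentiability point $\alpha'\in(\alpha,\alpha+s\kappa)$. Let $D(v)$ be the one-sided derivative of $f$ at $(\alpha',0)$ in direction $v$. The hypothesis and monotonicity of the increments give

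$$f(\alpha',t)-f_0(\alpha')\le t\,(c+sf_0'(\alpha'))\qquad(t\ge0).$$

Hence $D(0,\kappa)\le\kappa(c+sf_0'(\alpha'))$. By Theorem 1, $f$ is concave, so $D$ is superadditive and

$$\begin{aligned}
f(\alpha,\kappa)-f_0(\alpha')&\le D(\alpha-\alpha',\kappa)\\
&\le D(0,\kappa)-D(\alpha'-\alpha,0)\\
&\le c\kappa+(\alpha+s\kappa-\alpha')f_0'(\alpha').
\end{aligned}$$

Let $\alpha'\uparrow\alpha+s\kappa$. Since $f_0'$ is bounded, (11) follows. ∎

## C Proof of Theorem 3

Necessity follows from Theorem 1 and the properties of the increments (1). For sufficiency, we encode $f$ in two nested families of messages, which the labels transmit by superposition codes in the style of [17].

**The conjugate surface.** Let $\Lambda>0$ be a Lipschitz constant of $f$, and fix $R>0$. For $(p,q)\in[0,\Lambda]^2$, put

$$f^*(p,q)=\max_{\xi\in[0,R]^2}\big[f(\xi)-p\xi_1-q\xi_2\big].$$

This function is nonincreasing, and $f^*(\Lambda,\Lambda)=0$. On $[0,R]^2$,

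$$f(\xi)=\min_{(p,q)\in[0,\Lambda]^2}\big[f^*(p,q)+p\xi_1+q\xi_2\big]. \tag{12}$$

Concavity gives this identity at points of differentiability, with $(p,q)=\nabla f(\xi)$, and continuity gives it elsewhere.

The function $f^*$ is also submodular, by an argument of Topkis [18]. Let $p<p'$ and $q<q'$, and let $\xi,\xi'$ be maximizers for $(p,q)$ and $(p',q')$. Use $(\xi_1\vee\xi_1',\,\xi_2\wedge\xi_2')$ as a candidate for $(p,q')$, and $(\xi_1\wedge\xi_1',\,\xi_2\vee\xi_2')$ for $(p',q)$. The sum of the two values of $f$ does not decrease, by submodularity. The sum of the linear penalties does not increase, by rearrangement. Hence

$$f^*(p,q)+f^*(p',q')\le f^*(p,q')+f^*(p',q).$$

Fix $N$. For $0\le j,l\le N$, set $p_j=\Lambda(1-j/N)$ and $H_{jl}=f^*(p_j,p_l)$. Define

$$f_N(\xi)=\min_{j,l}\big[H_{jl}+p_j\xi_1+p_l\xi_2\big].$$

Rounding $(p,q)$ upward in (12) gives $0\le f_N-f\le2R\Lambda/N$ on $[0,R]^2$.

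**The messages.** Let $W_{jl}=H_{NN}-H_{jl}$, and set $W_{jl}=0$ if either index equals $N+1$. For $1\le a,b\le N+1$, put

$$c_{ab}=W_{a-1,b-1}-W_{a,b-1}-W_{a-1,b}+W_{ab}.$$

These numbers are nonnegative, since $H$ is submodular and nondecreasing. Let $\theta=(V_{ab})$ have independent coordinates, with $V_{ab}$ uniform on $\lceil e^{Mc_{ab}}\rceil$ points. Define $A_j=(V_{ab})_{a\le j}$ and $B_l=(V_{ab})_{b\le l}$. Since $\sum_{a>j,\,b>l}c_{ab}=W_{jl}$ and $H_{00}=0$, the entropy of $(A_j,B_l)$ is

$$S_{jl}=MH_{jl}+O_N(1).$$

**The task.** The input has two blocks. The first has one coordinate for each pair $(j,\text{value of }A_j)$ with $1\le j\le N$. The second has one for each pair $(l,\text{value of }B_l)$ with $1\le l\le N$. Under $P_i$, block $i$ is standard Gaussian and the other block is zero.

Let $v_j=e^{2p_{j-1}}-e^{2p_j}$. The regression vector has entries $\sqrt{v_j}$ at the coordinates $(j,A_j)$, entries $\sqrt{v_l}$ at the coordinates $(l,B_l)$, and zeros elsewhere. Under either distribution, the signal is Gaussian with variance $e^{2\Lambda}-1$. The task is therefore stable, with $(K,w)$ depending only on $\Lambda$.

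Subtracting the first $j$ terms of the signal from a label leaves a residual $r^{(j)}\sim\mathcal N(0,e^{2p_j})$. Let $\phi_j$ be its density, so that $\phi_N$ is the noise density.

**Upper bound.** Reveal $(A_j,B_l)$ and bound the conditional entropy of each label by that of its residual. This gives

$$I(n)\le S_{jl}+n_1p_j+n_2p_l\qquad\text{for all }j,l.$$

**Lower bound.** Write the marginal likelihood as a sum over alternatives $\theta'$. Group them by the largest $j$ with $A_j'=A_j$ and the largest $l$ with $B_l'=B_l$. Group $(j,l)$ has prior mass at most $e^{-S_{jl}}$.

Condition on $\theta$, the label noise, and the input coordinates in the support of the true regression vector. These determine the labels. Above levels $j$ and $l$, an alternative in group $(j,l)$ uses only coordinates outside that support. The conditional mean of its likelihood is therefore

$$\prod_{\text{source}}\phi_j(r^{(j)})\prod_{\text{target}}\phi_l(r^{(l)}).$$

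Apply Jensen's inequality to the log marginal likelihood, and bound the sum over groups by $(N+1)^2$ times its largest term. We obtain

$$I(n)\ge\mathbb E\min_{j,l}\Xi_{jl}-2\log(N+1),$$

where

$$\Xi_{jl}=S_{jl}+\sum_{\text{source}}\log\frac{\phi_N(\epsilon)}{\phi_j(r^{(j)})}+\sum_{\text{target}}\log\frac{\phi_N(\epsilon)}{\phi_l(r^{(l)})}.$$

The summands are independent across examples. Each $\Xi_{jl}$ has mean $S_{jl}+n_1p_j+n_2p_l$ and variance $O(|n|)$. The upper and lower bounds thus agree up to $O_N(1+\sqrt{|n|})$, and $I(\lfloor M\xi\rfloor)/M\to f_N(\xi)$ locally uniformly.

Finally, let $R\to\infty$ with $N/R\to\infty$, and choose $M$ sufficiently large at each step. This diagonal sequence of tasks has limit surface $f$. ∎
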